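\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{cond}{Condition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title[On two-sided stochastic control under Poissonian intervention]{On two-sided stochastic control under Poissonian intervention: a criterion for the optimality of double barrier strategies in a general L\'evy model}
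\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A L\'evy process can be raised at Poisson times of rate $\eta_+$ and lowered at Poisson times of rate $\eta_-$, at proportional costs, so as to reduce a running cost $f$ discounted at rate $q$. For some $p\ge1$, the process has a finite $p$-th moment and $f$ is a Borel function growing at most like $|x|^p$. Let $F$ be $f$ averaged over the supremum of the process at an exponential time of rate $q+\eta_-$ and then over its infimum at an exponential time of rate $q+\eta_+$. We prove that a periodic double barrier strategy is optimal whenever $F$ is convex and satisfies a slope condition at infinity. For continuous superlinear $f$, the convexity of $F$ is also necessary if such strategies are to be optimal for all unit costs. This contains the theorem of Noba and Yamazaki, in which $\eta_-=0$ and $f$ is convex. Under related conditions we treat the limit $\eta_+\to\infty$ and, for $\eta_-=0$, a fixed intervention cost.

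\smallskip
\noindent AMS 2020 Subject Classifications: 60G51, 93E20, 90B05
\end{abstract}

\maketitle

\section{Introduction}

In many inventory and cash management problems, the state can be adjusted only when an opportunity presents itself, for instance when a supplier calls or a buyer is found. Since Wang \cite{Wang} and Dupuis and Wang \cite{DW}, such opportunities have often been modeled by Poisson arrivals. Opportunities to buy and to sell need not coincide, and need not come at the same rate.

We consider the following problem. A L\'evy process $X$ can be raised at unit cost $C_+$ at Poisson times of rate $\eta_+$, and lowered at unit cost $C_-$ at Poisson times of rate $\eta_-$. The two Poisson processes are independent of $X$, and may share none, some or all of their arrivals. With $U^\pi$ the controlled process, one minimizes the expectation of $\int_0^\infty e^{-qt}f(U^\pi_t)\diff t$ plus the discounted cost of the interventions.

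For $\eta_-=0$ and convex $f$, P\'erez, Yamazaki and Bensoussan \cite{PYB} solved the spectrally negative case. Noba and Yamazaki \cite{NY}, following their work \cite{NY0} on continuous observation, allowed jumps of both signs. Their main theorem assumes that $f$ is convex with polynomial growth and a slope condition at infinity, and that $X$ has an exponential moment and is not a driftless compound Poisson process. It states that one should raise the process to $b$ each time it is observed below $b$, where, with $U^b$ the resulting process, $b$ solves
\begin{equation}\label{eq:NY}
\E_b\Big[\int_0^\infty e^{-qt}f'_+(U^b_t)\diff t\Big]+C_+=0 .
\end{equation}
They proposed two extensions: control in both directions, and a fixed intervention cost.

Two-sided control under continuous observation was studied by Baurdoux and Yamazaki \cite{BY} for spectrally negative processes, and by Mordecki and Oli\'u \cite{MO} for jumps of both signs. Saarinen \cite{Saa} treated two-sided Poissonian control of diffusions. Yamazaki and Zhang \cite{YZ} solved the case of continuous upward and Poissonian downward control, for spectrally negative $X$ and convex $f$. If every opportunity allows both directions, the model is a discrete-time cash balance problem, for which two-level policies under convex costs go back to Eppen and Fama \cite{EF}. For related dividend problems, see \cite{MNP,Noba}.

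Our aim is to solve the two-sided Poissonian problem and to find out how much convexity the barrier form really requires. The answer is expressed through the function
\begin{equation}\label{eq:F}
F(x):=\E[f(x+Z)],\qquad Z:=\overline X_{\ee_{q+\eta_-}}+\underline X'_{\ee_{q+\eta_+}} .
\end{equation}
The two summands of $Z$ are independent. They are distributed as the supremum and the infimum of $X$, started at zero, up to independent exponential times of the indicated rates. Assuming only that $f$ is Borel, $|f(x)|\le \mathrm{const}\,(1+|x|^p)$ and $\E|X_1|^p<\infty$ for some $p\ge1$, we prove the following in Theorem \ref{thm:main}.
\begin{enumerate}
\item If $F$ is convex, $F'_+(-\infty)<qC_-$ and $F'_+(\infty)>-qC_+$, then a periodic double barrier strategy is optimal. The barriers are obtained from the fixed point of an explicit contraction.
\item If $F$ is continuous and $f(x)/|x|\to\infty$, then such strategies are optimal for all unit costs \emph{if and only if} $F$ is convex.
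\end{enumerate}
Throughout, the unit costs may be negative, subject to $C_++C_-\ge0$. Already for $\eta_-=0$, this strengthens the theorem of \cite{NY} in its assumptions on both $X$ and $f$, and adds a converse. The criterion admits double-well costs and some nowhere continuous costs.

When $f$ is convex, so is the value function, and this is what produces barriers. That argument is not available here. Instead, one Wiener--Hopf factorization separates the equation for the expected cost into three parts, belonging to the regions below, between and above the barriers (Proposition \ref{prop:key}). Both directions of the theorem are read off from this identity. The use of Wiener--Hopf factors to verify threshold rules is borrowed from optimal stopping; see \cite{Mor,Sur,AMS}. Factors at two different killing rates are known to describe Poisson observation \cite{AI} and occupation times of half-lines \cite{WZY}. Our solution does not depend on how many arrivals the two clocks share; for this phenomenon in Dynkin games, see \cite{HLW}.

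Section \ref{sec:problem} sets up the problem and Section \ref{sec:barrier} derives the identity just mentioned. The main theorem is stated and proved in Section \ref{sec:main}. In Section \ref{sec:limit} we let $\eta_+\to\infty$, which extends the optimality result of \cite{YZ} to jumps of both signs. Section \ref{sec:fixed} confirms the $(s,S)$ conjecture of \cite{NY} for upward control with a fixed cost. Examples and closing remarks occupy Sections \ref{sec:ex} and \ref{sec:end}, and three lemmas are proved in the appendix. We write $g'_\pm$ for one-sided derivatives and $x^\pm=(\pm x)\vee0$.

\section{Problem}\label{sec:problem}

Let $X$ be a real L\'evy process, started at $x$ under $\p_x$, and put $\p=\p_0$. Opportunities of three types $j\in\{\uparrow,\downarrow,\updownarrow\}$ arrive according to Poisson processes $N^j$ of rates $\lambda_j\ge0$, independent of each other and of $X$. The displacements allowed at these types are
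\[
L_\uparrow=[0,\infty),\qquad L_\downarrow=(-\infty,0],\qquad L_\updownarrow=\R .
\]
Set
\[
\lambda:=\lambda_\uparrow+\lambda_\downarrow+\lambda_\updownarrow>0,\qquad \eta_+:=\lambda_\uparrow+\lambda_\updownarrow,\qquad \eta_-:=\lambda_\downarrow+\lambda_\updownarrow .
\]
Let $T(k)$ be the $k$-th opportunity and $J_k$ its type, with $T(0)=0$. We use the augmented filtration $(\mathcal F_t)$ generated by $X$ and the Poisson processes.

A \emph{strategy} $\pi=(\nu_k)_{k\ge1}$ is a sequence of $\mathcal F_{T(k)}$-measurable random variables $\nu_k\in L_{J_k}$. Put $R^\pi_t=\sum_{T(k)\le t}\nu_k$ and $U^\pi=X+R^\pi$. Given $q>0$, the cost of $\pi$ is
\[
v_\pi(x):=\E_x\Big[\int_0^\infty e^{-qt}f(U^\pi_t)\diff t+\sum_{k\ge1}e^{-qT(k)}c(\nu_k)\Big],\qquad c(l):=C_+l^++C_-l^- .
\]
The unit costs are real numbers with $C_++C_-\ge0$. We write
\[
\alpha:=-C_+\le\beta:=C_- .
\]
The following is in force throughout the paper.

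\begin{assumption}[Assumption on $f$ and $X$]\label{ass}
For some $p\ge1$, we have $\E|X_1|^p<\infty$, and $f$ belongs to the space $\cB$ of Borel functions $g$ with $\sup_x|g(x)|/(1+|x|^p)<\infty$.
\end{assumption}

By \cite[Theorem 25.18]{Sato}, $\E|X_1|^p<\infty$ implies $\E\sup_{s\le1}|X_s|^p<\infty$. Minkowski's inequality then gives
\begin{equation}\label{eq:mom}
\E\sup_{s\le t}|X_s|^p\le \mathrm{const}\,(1+t^p).
\end{equation}
In particular $\E|Z|^p<\infty$ and $F\in\cB$. If $f$ is convex or continuous, so is $F$.

Let $f^*(x)$ be the supremum of $|f|$ on the closed interval between $0$ and $x$. A strategy is \emph{admissible} if, for all $x$,
\begin{equation}\label{eq:adm}
\E_x\Big[\int_0^\infty e^{-qt}f^*(U^\pi_t)\diff t+\sum_{k\ge1}e^{-qT(k)}|\nu_k|\Big]<\infty .
\end{equation}
The value function $v$ is the infimum of $v_\pi$ over admissible strategies. An admissible $\pi$ is \emph{optimal} if $v_\pi(x)=v(x)$ for all $x$.

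\begin{remark}\label{rem:adm}
For convex $f$ we have $f^*(x)\le|f(x)|+|f(0)|+|f'_+(0)x|$. Hence $f^*$ may be replaced by $|f|$ in \eqref{eq:adm}, which is the integrability condition of \cite{NY}.
\end{remark}

\begin{remark}
Replacing $X$ by $-X$ and $f$ by $f(-\,\cdot)$ interchanges the two directions and replaces $F$ by $F(-\,\cdot)$. We therefore assume, without loss of generality, that
\[
\delta:=\eta_+-\eta_-\ge0 .
\]
In particular $\eta_+>0$.
\end{remark}

\section{Periodic double barrier strategies}\label{sec:barrier}

Let $-\infty\le a\le b\le\infty$ with $a<\infty$ and $b>-\infty$. The \emph{periodic double barrier strategy} $\pi^{a,b}$ moves the process, at an opportunity of type $j$, from its current position $y$ to $\theta_j(y)$, where
\[
\theta_\uparrow(y)=y\vee a,\qquad\theta_\downarrow(y)=y\wedge b,\qquad\theta_\updownarrow(y)=(y\vee a)\wedge b .
\]
We denote its cost by $v_{a,b}$.

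Let $\cM$ be the set of finite signed measures on $\R$ with a finite $p$-th absolute moment. They act on $\cB$ by $\mu g(x)=\int g(x+z)\mu(\diff z)$, and this action preserves continuity. Composition corresponds to convolution, so these operators commute, and the identity $I$ is the unit mass at zero. If $\mu\in\cM$ is nonnegative with mass $\|\mu\|<1$, then $(I-\mu)^{-1}=\sum_{n\ge0}\mu^n\in\cM$.

By \eqref{eq:mom}, the resolvent $G_r(\diff z):=\int_0^\infty e^{-rt}\p(X_t\in\diff z)\diff t$ belongs to $\cM$ for $r>0$. The resolvent equation $(I-sG_{q+s})G_q=G_{q+s}$ shows that, for $g,w\in\cB$ and $s\ge0$,
\begin{equation}\label{eq:res}
w=G_{q+s}(g+sw)\quad\Longleftrightarrow\quad w=G_qg .
\end{equation}

For a given strategy, write $Y_k=U^\pi_{T(k)}$. We call $\pi$ \emph{regular} if $\E_x\sum_ke^{-qT(k)}|Y_k|^p<\infty$ for all $x$. The next lemma is proved in Appendix \ref{app:reg}.

\begin{lemma}\label{lem:reg}
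\textup{(i)} Regular strategies are admissible. A strategy is regular if, for some constant $M$,
\begin{equation}\label{eq:crit}
|Y_k|\le M+|X_0|+\sum_{i=1}^k|X_{T(i)}-X_{T(i-1)}|,\qquad k\ge1 .
\end{equation}

\textup{(ii)} The strategy $\pi^{a,b}$ satisfies \eqref{eq:crit}, and $v_{a,b}\in\cB$. If $G_{q+\lambda}f$ is continuous, so is $v_{a,b}$.

\textup{(iii)} The value function is the infimum of $v_\pi$ over regular strategies.
\end{lemma}

\begin{lemma}\label{lem:id}
Suppose that $w,h_j\in\cB$ satisfy
\begin{equation}\label{eq:step}
w=G_{q+\lambda}\Big(f+\sum_j\lambda_jh_j\Big).
\end{equation}
Then, for every regular $\pi$,
\[
v_\pi(x)-w(x)=\E_x\sum_{k\ge1}e^{-qT(k)}\big[c(\nu_k)+w(Y_k)-h_{J_k}(Y_k-\nu_k)\big].
\]
\end{lemma}

\begin{proof}
By \eqref{eq:step} and the strong Markov property at $T(k-1)$,
\[
\E_x\big[e^{-qT(k-1)}w(Y_{k-1})\big]=\E_x\Big[\int_{T(k-1)}^{T(k)}e^{-qt}f(U^\pi_t)\diff t+e^{-qT(k)}h_{J_k}(Y_k-\nu_k)\Big].
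\]
Sum over $k\ge1$. All series converge absolutely by regularity.
\end{proof}

We now bring in the law $\mu_Z$ of $Z$. Define
\begin{equation}\label{eq:P}
\eta(z):=\eta_+1_{\{z<0\}}+\eta_-1_{\{z\ge0\}},\qquad\kappa:=\frac1{q+\E[\eta(Z)]},\qquad P(\diff z):=\kappa\,\eta(z)\mu_Z(\diff z).
\end{equation}
Thus $\|P\|=1-\kappa q<1$. Abbreviate $G:=G_{q+\eta_+}$. The following consequence of the Wiener--Hopf factorization is proved in Appendix \ref{app:WH}.

\begin{lemma}\label{lem:WH}
There are nonnegative $Q_+,Q_-\in\cM$ of mass less than one, carried by $[0,\infty)$ and $(-\infty,0)$ respectively, such that $H:=(I-Q_+)^{-1}$ satisfies
\begin{equation}\label{eq:WH}
H(I-\delta G)=I-Q_-,\qquad HG=\kappa\mu_Z,\qquad H(I-\eta_+G)=I-P .
\end{equation}
If $\delta=0$, then $Q_\pm=0$. If $\eta_-=0$, then $P=Q_-$.
\end{lemma}

Given the barriers and $w\in\cB$, let $w^\circ$ be the function that equals $w$ on $[a,b]$, equals $w(a)+\alpha(x-a)$ at $x<a$, and equals $w(b)+\beta(x-b)$ at $x>b$. Then
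\[
w=w^\circ+w^{\lo}+w^{\up},\qquad w^{\lo}:=(w-w^\circ)1_{(-\infty,a)},\qquad w^{\up}:=(w-w^\circ)1_{(b,\infty)} .
\]

\begin{proposition}\label{prop:key}
The function $v_{a,b}$ is the unique $w\in\cB$ such that
\begin{equation}\label{eq:key}
(I-P)w^\circ+Hw^{\lo}+(I-Q_-)w^{\up}=\kappa F .
\end{equation}
The second term on the left vanishes on $[a,\infty)$, and the third vanishes on $(-\infty,b]$.
\end{proposition}

\begin{proof}
For $w\in\cB$ put
\begin{equation}\label{eq:h}
h_j(y):=c(\theta_j(y)-y)+w(\theta_j(y)).
\end{equation}
The function $w=v_{a,b}$ satisfies \eqref{eq:step} with these $h_j$, by the strong Markov property at $T(1)$. Conversely, any solution in $\cB$ equals $v_{a,b}$, by Lemma \ref{lem:id} applied to $\pi^{a,b}$.

We have $h_\uparrow=w-w^{\lo}$, $h_\downarrow=w-w^{\up}$ and $h_\updownarrow=w-w^{\lo}-w^{\up}$. So \eqref{eq:step} reads
\[
w=G_{q+\lambda}(f-\eta_+w^{\lo}-\eta_-w^{\up}+\lambda w).
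\]
By \eqref{eq:res}, replacing $\lambda$ with $\eta_+$ gives an equivalent equation. This is $w=G(f+\eta_+w^\circ+\delta w^{\up})$, that is,
\[
(I-\eta_+G)w^\circ+w^{\lo}+(I-\delta G)w^{\up}=Gf .
\]
Applying the invertible operator $H$ gives \eqref{eq:key}. The last assertion holds because $H$ is carried by $[0,\infty)$ and $Q_-$ by $(-\infty,0)$.
\end{proof}

\begin{remark}\label{rem:F}
Take $a=b$ and $C_\pm=0$, and evaluate \eqref{eq:key} at $b$. For every $f\in\cB$ this gives
\[
\E_b\Big[\int_0^\infty e^{-qt}f(U^{\pi^{b,b}}_t)\diff t\Big]=\frac{F(b)}q .
\]
So $F(b)/q$ is the running cost of starting at $b$ and returning to $b$ whenever this is allowed.
\end{remark}

\section{The optimal barriers $(a^*,b^*)$ and the criterion for optimality}\label{sec:main}

The candidate barriers are defined under the following condition.

\begin{cond}\label{cond}
The function $F$ is convex, $F'_+(-\infty)<q\beta$ and $F'_+(\infty)>q\alpha$.
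\end{cond}

Consider the following equation for a Borel function $m:\R\to[\alpha,\beta]$:
\begin{equation}\label{eq:m}
m=(\varphi\vee\alpha)\wedge\beta,\qquad\varphi(x):=\kappa F'_+(x)+Pm(x)=\frac{F'_+(x)+\E[\eta(Z)m(x+Z)]}{q+\E[\eta(Z)]} .
\end{equation}
With $\inf\varnothing=\infty$, set
\begin{equation}\label{eq:ab}
a^*:=\inf\{x:\varphi(x)\ge\alpha\},\qquad b^*:=\inf\{x:\varphi(x)\ge\beta\}.
\end{equation}
The next lemma justifies these definitions; its proof is in Appendix \ref{app:m}.

\begin{lemma}\label{lem:m}
Under Condition \ref{cond}, equation \eqref{eq:m} has a unique solution. The functions $m$ and $\varphi$ are nondecreasing and right-continuous, and $a^*\le b^*$, $a^*<\infty$, $b^*>-\infty$. Moreover, $a^*$ is finite if $F'_+(-\infty)<q\alpha$, and $b^*$ is finite if $F'_+(\infty)>q\beta$.
\end{lemma}

Our main result is as follows.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold.

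\textup{(i)} Under Condition \ref{cond}, the strategy $\pi^{a^*,b^*}$ is optimal.

\textup{(ii)} Suppose that $F$ is continuous and that $f(x)/|x|\to\infty$ as $|x|\to\infty$. Then the following are equivalent:
\begin{enumerate}
\item[(a)] for every $(C_+,C_-)\in\R^2$ with $C_++C_->0$, some periodic double barrier strategy is optimal;
\item[(b)] $F$ is convex.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:NY}
If $\eta_-=0$, then $C_-$ and the upper barrier play no role, and we may take $\beta=\alpha$. Then $m\equiv\alpha$, and
\[
a^*=\inf\{x:F'_+(x)/q+C_+\ge0\}.
\]
If in addition $f$ is convex, then $f'_+\in\cB$, and $F'_+=\mu_Zf'_+$ has the same limits at $\pm\infty$ as $f'_+$. By Remark \ref{rem:F} applied to $f'_+$, the expectation in \eqref{eq:NY} equals $F'_+(b)/q$. In view of Remark \ref{rem:adm}, part (i) therefore contains the main theorem of \cite{NY}, with the same barrier.
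\end{remark}

The proof takes up the rest of the section. Lemmas \ref{lem:reg}(iii) and \ref{lem:id} immediately give the following, in which no smoothness is required.

\begin{lemma}[verification lemma]\label{lem:ver}
Suppose that $w,h_j\in\cB$ satisfy \eqref{eq:step} and that, whenever $\lambda_j>0$,
\begin{equation}\label{eq:HJB}
h_j(y)\le c(l)+w(y+l),\qquad y\in\R,\ l\in L_j .
\end{equation}
Then $w\le v$.
\end{lemma}

To apply it, we locate the slope of $v_{a^*,b^*}$ relative to $\alpha$ and $\beta$.

\begin{proposition}\label{prop:slope}
Under Condition \ref{cond}, the difference quotients of $v_{a^*,b^*}$ are at most $\alpha$ on $(-\infty,a^*]$, lie in $[\alpha,\beta]$ on $[a^*,b^*]$, and are at least $\beta$ on $[b^*,\infty)$.
\end{proposition}

\begin{proof}
Write $a=a^*$ and $b=b^*$. By right-continuity, $m=\alpha$ on $(-\infty,a)$, $m=\varphi$ on $[a,b)$, and $m=\beta$ on $[b,\infty)$. Let $w_0$ be a primitive of $m$, and put
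\[
D:=\kappa F-(I-P)w_0\in\cB .
\]
Then $D$ is a primitive of $\varphi-m=(\varphi-\beta)^+-(\alpha-\varphi)^+$, which is nondecreasing, negative on $(-\infty,a)$, zero on $[a,b)$ and nonnegative on $[b,\infty)$. Since $\|P\|<1$, the additive constant in $w_0$ can be chosen so that $D=0$ on $[a,b]$. Then $D_1:=D1_{(-\infty,a)}$ is convex and nonincreasing, and $D_2:=D1_{(b,\infty)}$ is nondecreasing. Define
\begin{equation}\label{eq:value}
w:=w_0+(I-Q_+)D_1+(I-Q_-)^{-1}D_2 .
\end{equation}
The second term vanishes on $[a,\infty)$ and the third on $(-\infty,b]$. Hence the three terms are $w^\circ$, $w^{\lo}$ and $w^{\up}$, in this order. It follows that $Hw^{\lo}+(I-Q_-)w^{\up}=D$. So \eqref{eq:key} holds, and $w=v_{a,b}$.

The function $w^{\up}$ is nondecreasing because $(I-Q_-)^{-1}$ is a nonnegative measure. For $x<x'$ and $z\ge0$, convexity gives $D_1(x+z)-D_1(x'+z)\le D_1(x)-D_1(x')$. Therefore
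\[
w^{\lo}(x)-w^{\lo}(x')\ge(1-\|Q_+\|)\big(D_1(x)-D_1(x')\big)\ge0,
\]
so $w^{\lo}$ is nonincreasing. As $w^\circ$ has slope $m$, the assertion follows.
\end{proof}

For the converse, we record what optimality implies.

\begin{lemma}\label{lem:nec}
Suppose that $F$ is continuous and $\pi^{a,b}$ is optimal, and let $w=v_{a,b}$. Then:
\begin{enumerate}
\item[(i)] $w^{\lo}\ge0$;
\item[(ii)] if $\eta_->0$, then $w^{\up}\ge0$ and all difference quotients of $w^\circ$ lie in $[\alpha,\beta]$;
\item[(iii)] if $\delta>0$, then $x\mapsto w(x)-\alpha x$ is nondecreasing on $[a,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:WH}, $Gf=\kappa(I-Q_+)F$ is continuous. Hence so is $G_{q+\lambda}f=(I-\lambda_\downarrow G_{q+\lambda})Gf$, and so is $w$ by Lemma \ref{lem:reg}(ii).

We claim that the functions \eqref{eq:h} satisfy \eqref{eq:HJB} whenever $\lambda_j>0$. Otherwise, by continuity, \eqref{eq:HJB} fails for some such $j$, some $l\in L_j$ and all $y$ in an open interval $O$. Choose $x$ with $\p_x(X_{T(1)}\in O)>0$. Let $\pi$ take $\nu_1=l$ on $\{J_1=j,\,X_{T(1)}\in O\}$, and follow the rule of $\pi^{a,b}$ in all other decisions. It satisfies \eqref{eq:crit}, and Lemma \ref{lem:id} gives $v_\pi(x)<w(x)$, a contradiction.

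Since $\eta_+>0$, we have $\lambda_j>0$ for some $j\in\{\uparrow,\updownarrow\}$. For this $j$, \eqref{eq:HJB} with $y<a$ and $l=0$ gives (i). With $y\in[a,b]$ and $l>0$, it gives $w(y+l)-w(y)\ge\alpha l$. If $\eta_->0$, the symmetric argument completes (ii). If $\delta>0$, then $\lambda_\uparrow>0$, and \eqref{eq:HJB} with $j={\uparrow}$ and $y\ge a$ gives (iii).
\end{proof}

For $\gamma\in\R$, write $F^{[\gamma]}(x):=F(x)-q\gamma x$.

\begin{proposition}\label{prop:fail}
Suppose that $F$ is continuous but not convex, and that $f(x)/|x|\to\infty$ as $|x|\to\infty$. Then there are $\gamma\in\R$ and $\varepsilon_0>0$ such that no periodic double barrier strategy is optimal when $\alpha<\gamma<\beta$ and $\beta-\alpha<\varepsilon_0$.
\end{proposition}

\begin{proof}
For each $A>0$, the function $f(x)-A|x|$ is bounded below. Hence $F$ and $G_qf$ are also superlinear. Choose $y_0$ at which $F$ exceeds its convex envelope, and let $q\gamma$ be a subgradient of the envelope at $y_0$. By superlinearity, the set of minimizers of the envelope of $F^{[\gamma]}$ is the convex hull of the set of minimizers of $F^{[\gamma]}$. So there are $y_1<y_0<y_2$ with
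\[
F^{[\gamma]}(y_1)=F^{[\gamma]}(y_2)=\min F^{[\gamma]},\qquad\Delta:=F^{[\gamma]}(y_0)-F^{[\gamma]}(y_2)>0 .
\]
Suppose that $\alpha<\gamma<\beta$ and that $\pi^{a,b}$ is optimal. Put $w=v_{a,b}$ and $\varepsilon=\beta-\alpha$. We show that $\varepsilon$ is bounded away from zero.

(A) Let $\eta_->0$. With $u(x):=(I-P)w^\circ(x)-\kappa q\gamma x$, equation \eqref{eq:key} becomes
\begin{equation}\label{eq:tilt}
\kappa F^{[\gamma]}=u+Hw^{\lo}+(I-Q_-)w^{\up}.
\end{equation}
By Lemma \ref{lem:nec}(ii) and $\|P\|=1-\kappa q$, all difference quotients of $u$ lie in $[-\varepsilon,\varepsilon]$. They are at most $\kappa q(\alpha-\gamma)<0$ on $(-\infty,a]$, and at least $\kappa q(\beta-\gamma)>0$ on $[b,\infty)$.

If $y_1<a$, then $\kappa F^{[\gamma]}(y_1)\ge u(y_1)>u(a)=\kappa F^{[\gamma]}(a)$, which is impossible. Thus $a\le y_1$, and \eqref{eq:tilt} gives
\begin{equation}\label{eq:Delta}
\kappa\Delta\le\varepsilon(y_2-y_0)+(I-Q_-)w^{\up}(y_0)-(I-Q_-)w^{\up}(y_2).
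\end{equation}
If $b\ge y_2$, the last two terms vanish. Suppose that $b<y_2$. Since $u(y_2)>u(b)=\kappa F^{[\gamma]}(b)$,
\begin{equation}\label{eq:neg}
(I-Q_-)w^{\up}(y_2)<\kappa\big(F^{[\gamma]}(y_2)-F^{[\gamma]}(b)\big)\le0 .
\end{equation}
As $w^{\up}\ge0$, this forces $Q_-\ne0$, and hence $\delta>0$. Parts (ii) and (iii) of Lemma \ref{lem:nec} now give
\[
w^{\up}(y)\le w^{\up}(y')+\varepsilon(y'-y),\qquad y\le y' .
\]
With $d:=\int|z|Q_-(\diff z)$, it follows that
\[
(I-Q_-)w^{\up}(y_2)\ge(1-\|Q_-\|)w^{\up}(y_2)-\varepsilon d\ge-\varepsilon d .
\]
Together with \eqref{eq:neg}, this shows $w^{\up}(y_2)\le\varepsilon d/(1-\|Q_-\|)$. Also,
\[
(I-Q_-)w^{\up}(y_0)\le w^{\up}(y_0)\le w^{\up}(y_2)+\varepsilon(y_2-y_0).
\]
Whether or not $b<y_2$, we conclude from \eqref{eq:Delta} that
\[
\kappa\Delta\le\varepsilon\Big(2(y_2-y_0)+d+\frac d{1-\|Q_-\|}\Big).
\]
Only $\varepsilon$ depends on the unit costs here, so this is the required lower bound.

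(B) Let $\eta_-=0$, so that $\delta>0$. If $a=-\infty$, then $w=G_qf$ is superlinear, contrary to Lemma \ref{lem:nec}(iii). So $a$ is finite. Since $w$ depends on neither $\beta$ nor $b$, we may use Proposition \ref{prop:key} with $\beta$ replaced by $\alpha$ and $b$ by $a$. Then $w^\circ$ is affine with slope $\alpha$, and
\[
\kappa\big(F^{[\alpha]}-F^{[\alpha]}(a)\big)=Hw^{\lo}+(I-Q_-)w^{\up}.
\]
By Lemma \ref{lem:nec}, $w^{\lo}\ge0$, and $w^{\up}$ is nonnegative and nondecreasing. In particular,
\[
0\le(1-\|Q_-\|)w^{\up}\le(I-Q_-)w^{\up}\le w^{\up}.
\]
Thus $a$ minimizes $F^{[\alpha]}$, and $\alpha<\gamma$ implies $a\le y_1$. From $w^{\up}(y_0)\le w^{\up}(y_2)$ we obtain
\[
F^{[\alpha]}(y_0)-\min F^{[\alpha]}\le\frac{F^{[\alpha]}(y_2)-\min F^{[\alpha]}}{1-\|Q_-\|}.
\]
The function $\alpha\mapsto\min F^{[\alpha]}$ is finite and concave, hence continuous. As $\alpha\uparrow\gamma$, the left side tends to $\Delta>0$ and the right side to $0$. So $\gamma-\alpha$, and with it $\varepsilon$, is bounded away from zero.
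\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $w=v_{a^*,b^*}$ and fix $y$. The function $z\mapsto c(z-y)$ has slope $-\beta$ to the left of $y$ and $-\alpha$ to the right. By Proposition \ref{prop:slope}, $z\mapsto c(z-y)+w(z)$ is therefore nonincreasing to the left of $\theta_\updownarrow(y)$ and nondecreasing to its right. Its minimum over $y+L_j$ is attained at the point of $y+L_j$ nearest to $\theta_\updownarrow(y)$, which is $\theta_j(y)$. Hence the functions \eqref{eq:h} satisfy \eqref{eq:HJB}, and Lemma \ref{lem:ver} gives $w\le v$. Since $\pi^{a^*,b^*}$ is admissible, $w=v$.

(ii) If $F$ is convex and superlinear, Condition \ref{cond} holds for all unit costs, so (b) implies (a) by part (i). Proposition \ref{prop:fail} shows that (a) implies (b).
\end{proof}

\section{Convergence as $\eta_+\to\infty$}\label{sec:limit}

In this section we write $F_{\eta_+,\eta_-}$ for the function \eqref{eq:F}, for any rates. For $\eta_+=\infty$ the infimum in \eqref{eq:F} is omitted.

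\begin{remark}\label{rem:mono}
By formula \eqref{eq:sup} in the appendix, lowering either rate adds an independent summand to $Z$. So if $F_{\eta_+,\eta_-}$ is convex, then so is the corresponding function for all smaller rates, with the same slopes at $\pm\infty$. In the other direction, $F_{\eta,\eta}\to f$ pointwise as $\eta\to\infty$ when $f$ is continuous. Hence, for any fixed $X$ and continuous superlinear $f$, statement (a) of Theorem \ref{thm:main} holds for all rates if and only if $f$ is convex.
\end{remark}

We first bound the barriers in terms of the two one-sided problems.

\begin{lemma}\label{lem:bounds}
If $F=F_{\eta_+,\eta_-}$ is convex and $F'_+(-\infty)<q\alpha\le q\beta<F'_+(\infty)$, then
\[
(F_{\eta_+,0})'_+(a^*)\ge q\alpha,\qquad(F_{0,\eta_-})'_-(b^*)\le q\beta .
\]
\end{lemma}

\begin{proof}
Let
\[
\Lambda_\pm(\diff z):=1_{\{\pm z>0\}}\int_0^\infty t^{-1}\big(e^{-qt}-e^{-(q+\eta_\mp)t}\big)\p(X_t\in\diff z)\diff t .
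\]
Since $\Lambda_\pm\le\eta_\mp G_q$, the compound Poisson laws $W_\pm:=\exp(\Lambda_\pm-\|\Lambda_\pm\|I)$ belong to $\cM$. So do their inverses $\exp(\|\Lambda_\pm\|I-\Lambda_\pm)$. Each inverse is carried by the same closed half-line as $W_\pm$, has total signed mass one, and has a positive atom at zero.

By \eqref{eq:sup}, we have $W_+F=F_{\eta_+,0}$, $W_-F=F_{0,\eta_-}$ and $W_+W_-\mu_Z=qG_q$. By \eqref{eq:WH} and the resolvent equation, $(I-P)G_q=\kappa\mu_Z$. The characteristic function of $Z$ has no zeros, so $(I-P)W_+W_-=\kappa qI$. Applying $W_\pm$ to $\varphi-m=\kappa F'_+-(I-P)m$ therefore yields
\[
W_\pm(\varphi-m)=\kappa\big(W_\pm F'_+-qW_\mp^{-1}m\big).
\]
Take the upper sign and evaluate at $a^*$. The left side is nonnegative because $\varphi\ge m$ on $[a^*,\infty)$. Moreover,
\[
W_-^{-1}m(a^*)=\alpha+(m(a^*)-\alpha)W_-^{-1}(\{0\})\ge\alpha .
\]
This proves the first inequality. For the second, take the lower sign and the left limit at $b^*$. The left side is nonpositive because $\varphi\le m$ on $(-\infty,b^*)$. The left limit of $W_+^{-1}m$ is $\beta+(m(b^*-)-\beta)W_+^{-1}(\{0\})\le\beta$.
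\end{proof}

Now let $\lambda_\updownarrow=0$ and fix $\eta_-\ge0$. In the \emph{limit model}, a strategy is a c\`adl\`ag process $R$ of finite variation, adapted to the augmented filtration of $(X,N^\downarrow)$, with $R_{0-}=0$. In its minimal decomposition $R=R^\uparrow-R^\downarrow$, the process $R^\downarrow$ may increase only at the arrivals of $N^\downarrow$. With $U=X+R$, the cost is
\begin{equation}\label{eq:cost}
\E_x\int_0^\infty e^{-qt}\big(f(U_t)+qC_+R^\uparrow_t+qC_-R^\downarrow_t\big)\diff t .
\end{equation}
By Fubini's theorem this is the usual discounted cost, and the same formula gives $v_\pi$ for finite rates. Admissibility means that $\E_x\int_0^\infty e^{-qt}(f^*(U_t)+R^\uparrow_t+R^\downarrow_t)\diff t<\infty$ for all $x$.

Let $v_\infty$ be the value function of this model. Let $\pi^{a,b}_\infty$ be the strategy that reflects the process at $a$ in the classical sense, and lowers it to $b$ when it is above $b$ at an arrival of $N^\downarrow$. Write $v_\eta$, $a^*_\eta$ and $b^*_\eta$ for the value function and the barriers \eqref{eq:ab} when $\eta_+=\eta$.

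\begin{theorem}\label{thm:limit}
Suppose that $f$ is continuous, $F_{\infty,\eta_-}$ is convex, and
\[
(F_{\infty,\eta_-})'_+(-\infty)<q\alpha\le q\beta<(F_{\infty,\eta_-})'_+(\infty).
\]
Then $(a^*_\eta,b^*_\eta)$ stays bounded as $\eta\to\infty$. For each accumulation point $(a,b)$, the strategy $\pi^{a,b}_\infty$ is optimal in the limit model. Moreover, $v_\eta\to v_\infty$ pointwise.
\end{theorem}

\begin{proof}
(i) By Remark \ref{rem:mono}, Theorem \ref{thm:main}(i) and Lemma \ref{lem:bounds} apply for every $\eta>\eta_-$. The function $F_{\eta,0}(x)$ is an average of $F_{\infty,0}(x+z)$ over $z\le0$, and $F_{\infty,0}$ is convex. Hence $(F_{\infty,0})'_+(a^*_\eta)\ge q\alpha$, which bounds $a^*_\eta$ from below. The second inequality of Lemma \ref{lem:bounds} bounds $b^*_\eta$ from above. Fix a sequence $\eta\to\infty$ along which the barriers converge to $(a,b)$.

(ii) We pass to the limit pathwise, as is done in \cite[Section 5]{NY}. Realize $N^\uparrow_t$ as $N_{\eta t}$ for a single Poisson process $N$ of rate one. Almost surely, the mesh of its arrival times tends to zero on compact intervals.

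Let $\sigma$ be zero or an arrival of $N^\downarrow$. Until the next arrival of $N^\downarrow$, the optimally controlled process is
\[
U^\eta_t=\tilde X_t+\max_s\,(a^*_\eta-\tilde X_s)^+,\qquad\tilde X_t:=U^\eta_\sigma+X_t-X_\sigma,
\]
where $s$ runs over the arrivals of $N^\uparrow$ in $(\sigma,t]$ and $\max\varnothing=0$. If $U^\eta_\sigma$ converges, this converges to the classically reflected path at each continuity time $t>\sigma$ of $X$. The arrivals of $N^\downarrow$ are almost surely continuity times. By induction over these arrivals, the processes $U$, $R^\downarrow$ and $R^\uparrow=U-X+R^\downarrow$ converge, for almost every $t$, to those of $\pi^{a,b}_\infty$.

The position before or after any intervention equals the starting point or a barrier, plus an increment of $X$. So the bracket in \eqref{eq:cost} is bounded in absolute value by
\[
\mathrm{const}\,(1+N^\downarrow_t)\Big(1+\sup_{s\le t}|X_s|\Big)^p,
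\]
uniformly in $\eta$. The same bound shows that $\pi^{a,b}_\infty$ is admissible. By \eqref{eq:mom} and dominated convergence, $v_\eta(x)$ tends to the cost of $\pi^{a,b}_\infty$.

(iii) We show that $\lim v_\eta(x)$ is at most the cost of any admissible $R$. First replace $R$ by $(R\vee(-n))\wedge n$. This does not increase the positive or the negative variation on any time interval, and the new state lies between $X$ and $U$. The cost converges as $n\to\infty$, by dominated convergence as in Appendix \ref{app:reg}. So we may assume that $R$ is bounded. Stopping $R$ when its total variation first exceeds $n$, and letting $n\to\infty$ again, we may assume that $R^\uparrow$ and $R^\downarrow$ are bounded.

Now replace $R^\uparrow_t$ by its value at the last arrival of $N^\uparrow$ in $[0,t]$, or by zero if there is none. This is an admissible strategy for the rate $\eta$. It converges to $R$ for almost every $t$. Since $f$ is continuous, its cost converges to that of $R$, which proves the claim.

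Thus $\pi^{a,b}_\infty$ is optimal and $v_\eta\to v_\infty$ along the chosen sequence. Every sequence of rates tending to infinity has such a subsequence, so the proof is complete.
\end{proof}

\section{Upward control with a fixed cost}\label{sec:fixed}

Let $\eta_-=0$, and replace $c$ by $c(l)=C_+l+K1_{\{l>0\}}$ for $l\ge0$, where $K\ge0$. Lemmas \ref{lem:reg}(i), \ref{lem:reg}(iii), \ref{lem:id} and \ref{lem:ver} hold with the same proofs. The \emph{periodic $(s,S)$ strategy} raises the process to $S$ each time it is observed below $s$. It satisfies \eqref{eq:crit}, since no intervention increases the distance to $S$.

The ideas in this section are classical. The optimality of $(s,S)$ policies under convex costs is due to Scarf \cite{Sca}. The argument for unimodal costs and one-sided demand follows Veinott \cite{Vei} and Zheng \cite{Zhe}. A reduction of two-sided to one-sided demand was used for average costs by Fleischmann and Kuik \cite{FK}. Here Lemma \ref{lem:WH} supplies that reduction.

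\begin{theorem}\label{thm:fixed}
Let $\eta_-=0$. Suppose that $\Phi(x):=F(x)+qC_+x$ is continuous and tends to $\infty$ as $|x|\to\infty$. Suppose also that it is nonincreasing on $(-\infty,y^*]$ and nondecreasing on $[y^*,\infty)$ for some $y^*$. Then a periodic $(s,S)$ strategy is optimal. If $K=0$, one can take $s=S=y^*$.
\end{theorem}

The hypotheses hold under the assumptions of \cite{NY}, so this proves the conjecture in the concluding section of that paper. For $K=0$, it shows that unimodality of $\Phi$ suffices when only one value of $C_+$ is of interest.

\begin{proof}
For $s\le y^*$, put
\[
g_s:=\kappa(I-Q_-)^{-1}\big[\Phi(\cdot\vee s)-\Phi(s)\big].
\]
The measure $(I-Q_-)^{-1}$ is nonnegative, is carried by $(-\infty,0]$ and has a unit atom at zero. Hence $g_s(x)$ is jointly continuous, vanishes for $x\le s$, and tends to $\infty$ as $x\to\infty$, locally uniformly in $s$. So $\min g_s$ is continuous in $s$. It is zero at $s=y^*$, and
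\[
\min g_s\le g_s(y^*)\le\kappa(\Phi(y^*)-\Phi(s))\to-\infty\qquad\text{as }s\to-\infty .
\]
Choose $s$ with $\min g_s=-K$, write $g=g_s$, and let $S\ge s$ be a minimizer. If $K=0$, take $s=S=y^*$.

We claim that, for each $l\ge0$,
\begin{equation}\label{eq:K}
\chi(x):=g(x)-g(x+l)-K\le0,\qquad x\in\R .
\end{equation}
Let $\bar y:=\sup\{x:\Phi(x)\le\Phi(s)\}\ge y^*$. On $(-\infty,\bar y]$ we have $g\le0$, and hence $\chi\le0$. For $x>\bar y$ we have $\Phi(x)\le\Phi(x+l)$, so the definition of $g$ gives $\chi(x)\le Q_-\chi(x)$. Therefore the finite number $\sup_{y\le x}\chi(y)^+$ is at most $\|Q_-\|$ times itself, which proves \eqref{eq:K}.

Next let $\psi:=\kappa(I-Q_+)[\Phi(\cdot\wedge s)-\Phi(s)]$. The function in brackets is nonnegative and nonincreasing, so $\psi\ge0$. Also $\psi=0$ on $[s,\infty)$. Since $\|Q_-\|=\|P\|=1-\kappa q$, there is an affine function $w_0$ of slope $\alpha$ with $(I-Q_-)w_0(x)=\kappa(q\alpha x+\Phi(s))$. Put $h:=w_0+g$ and $w:=h+\psi$. Then
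\[
(I-Q_-)h(x)+H\psi(x)=\kappa\big(q\alpha x+\Phi(x\vee s)+\Phi(x\wedge s)-\Phi(s)\big)=\kappa F(x).
\]
Applying $H^{-1}$ and \eqref{eq:WH} gives $w=G(f+\eta_+h)$, which is \eqref{eq:step} with $h_\uparrow=h$.

For $l=0$, \eqref{eq:HJB} holds because $\psi\ge0$, with equality if $y\ge s$. For $l>0$, \eqref{eq:K} gives
\[
c(l)+w(y+l)-h(y)=K+g(y+l)-g(y)+\psi(y+l)\ge0,
\]
with equality if $y<s$ and $y+l=S$. Hence $w\le v$ by Lemma \ref{lem:ver}, and $w$ is the cost of the periodic $(s,S)$ strategy by Lemma \ref{lem:id}.
\end{proof}

\section{Examples}\label{sec:ex}

We return to proportional costs and evaluate the criterion in two cases.

\begin{example}[a double-well cost]
Let $f(x)=x^4-Ax^2$ with $A>0$, and let $X$ be any L\'evy process with $\E X_1^4<\infty$. Then $F''(x)=12\,\E(x+Z)^2-2A$. By Theorem \ref{thm:main}(ii) and \eqref{eq:sup}, periodic double barrier strategies are optimal for all unit costs if and only if
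\[
A\le6\operatorname{Var}(Z)=6\int_0^\infty\Big(e^{-(q+\eta_-)t}\,\E[(X_t^+)^2]+e^{-(q+\eta_+)t}\,\E[(X_t^-)^2]\Big)\frac{\diff t}t .
\]
If $X$ is symmetric with $\E X_1^2=\sigma^2$, the condition becomes
\[
A\le3\sigma^2\Big(\frac1{q+\eta_+}+\frac1{q+\eta_-}\Big).
\]
None of these costs is convex.
\end{example}

\begin{example}[rough costs]
Let $X$ be a driftless Brownian motion with variance $\sigma^2>0$. Let $f(x)=x^2+g(x)$, where $g$ is any Borel function with values in $[0,A]$. Here $Z$ is the difference of independent exponential variables with rates $\vartheta_-$ and $\vartheta_+$, where $\vartheta_\pm=\sqrt{2(q+\eta_\pm)}/\sigma$. The second distributional derivative of its density is $\vartheta_+\vartheta_-(\mu-I)$ for a probability measure $\mu$. So $F$ is continuous, and $F''\ge2-\vartheta_+\vartheta_-A$ in the sense of distributions. A periodic double barrier strategy is therefore optimal for all unit costs whenever
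\[
A\le\frac{\sigma^2}{\sqrt{(q+\eta_+)(q+\eta_-)}} .
\]
This covers the stock-out penalty $g=A1_{(-\infty,0)}$, as well as nowhere continuous $g$.
\end{example}

\section{Concluding remarks}\label{sec:end}

Under Poissonian intervention, the barrier form is governed by the convexity of the averaged cost $F$. For continuous superlinear costs, this condition characterizes optimality for all unit costs. It becomes more restrictive as opportunities become more frequent, and it reduces to the convexity of $f$ as both rates tend to infinity.

Two questions are left open. In the limit model of Section \ref{sec:limit} we proved only the sufficiency of the criterion. We also treated fixed costs only for upward control; with two directions, simple policies can fail even for convex costs in discrete time \cite{Nea}.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:reg}}\label{app:reg}
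(i) Put $\xi_k=X_{T(k)}-X_{T(k-1)}$. By H\"older's inequality and independence,
\begin{equation}\label{eq:sum}
\E\Big[e^{-qT(k)}\Big(\sum_{i=1}^k|\xi_i|\Big)^p\Big]\le k^p\Big(\frac\lambda{q+\lambda}\Big)^{k-1}\E\big[e^{-qT(1)}|\xi_1|^p\big].
\end{equation}
This is summable in $k$, so \eqref{eq:crit} implies regularity. For any strategy, $\nu_k=Y_k-Y_{k-1}-\xi_k$. Also, for nonnegative $g\in\cB$,
\[
\E_x\int_0^\infty e^{-qt}g(U^\pi_t)\diff t=\sum_{k\ge0}\E_x\big[e^{-qT(k)}G_{q+\lambda}g(Y_k)\big].
\]
Since $f^*\in\cB$, regularity implies \eqref{eq:adm}.

(ii) Fix a real $y\in[a,b]$. None of the maps $\theta_j$ increases the distance to $y$, so \eqref{eq:crit} holds with $M=2|y|$. We have
\[
v_{a,b}(x)=\sum_{k\ge0}\E_x\big[e^{-qT(k)}G_{q+\lambda}f(Y_k)\big]+\sum_{k\ge1}\E_x\big[e^{-qT(k)}c(\nu_k)\big],
\]
which belongs to $\cB$ by \eqref{eq:sum}. Pathwise, $Y_k$ and $\nu_k$ are continuous functions of the starting point. The continuity assertion follows by dominated convergence.

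(iii) For admissible $\pi$, put $R^n=(R^\pi\vee(-n))\wedge n$. Each jump of $R^n$ lies between zero and the corresponding jump of $R^\pi$. So $R^n$ defines a strategy, and it satisfies \eqref{eq:crit}. The process $X+R^n$ lies between $X$ and $U^\pi$, whence
\[
|f(X_t+R^n_t)|\le f^*(X_t)+f^*(U^\pi_t).
\]
On each compact time interval, $R^n=R^\pi$ for all large $n$. By dominated convergence, the costs converge to $v_\pi(x)$. \qed

\subsection{Proof of Lemma \ref{lem:WH}}\label{app:WH}
We use two classical facts. First, for every L\'evy process and $r>0$,
\begin{equation}\label{eq:sup}
\E\big[e^{iu\overline X_{\ee_r}}\big]=\exp\int_0^\infty\frac{e^{-rt}}t\int_{(0,\infty)}(e^{iuz}-1)\p(X_t\in\diff z)\,\diff t,\qquad u\in\R .
\end{equation}
The same formula holds for $\underline X_{\ee_r}$ with $(-\infty,0)$ in place of $(0,\infty)$, and for $X_{\ee_r}$ with $\R$ in its place \cite[Section 45]{Sato}.

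Second, let $\mu$ be a nonnegative measure with $\|\mu\|<1$, viewed as the step law of a killed random walk. Let $Q_+$ and $Q_-$ be the defective laws of its first weak ascending and first strict descending ladder heights. Then \cite[Section XVIII.3]{Fel}
\[
I-\mu=(I-Q_+)(I-Q_-),\qquad(I-Q_+)^{-1}=\exp\Big(\sum_{n\ge1}\frac1n\,\mu^n\big|_{[0,\infty)}\Big).
\]
By their definition, $\|Q_\pm\|\le\|\mu\|$ and $Q_\pm\le\sum_{n\ge1}\mu^n$.

Take $\mu=\delta G$, whose mass is $\delta/(q+\eta_+)<1$. Then $Q_\pm\in\cM$, both vanish if $\delta=0$, and the first identity in \eqref{eq:WH} holds. Since
\[
G^n(\diff z)=\int_0^\infty\frac{t^{n-1}}{(n-1)!}e^{-(q+\eta_+)t}\p(X_t\in\diff z)\diff t,
\]
we have
\[
\sum_{n\ge1}\frac1n\mu^n(\diff z)=\int_0^\infty\frac{e^{-(q+\eta_-)t}-e^{-(q+\eta_+)t}}t\,\p(X_t\in\diff z)\diff t .
\]
The measure $G$ is proportional to the law of $X_{\ee_{q+\eta_+}}$. By \eqref{eq:sup}, convolution with $H$ changes the rate from $q+\eta_+$ to $q+\eta_-$ in the part of the exponent with $z>0$, and leaves the part with $z<0$ unchanged. Hence $HG=\kappa'\mu_Z$, where $\kappa'=\|H\|/(q+\eta_+)$.

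The first identity in \eqref{eq:WH} now reads $\delta\kappa'\mu_Z=(H-I)+Q_-$. Restricting it to $(-\infty,0)$ gives $Q_-(\diff z)=\delta\kappa'1_{\{z<0\}}\mu_Z(\diff z)$. Therefore
\[
H(I-\eta_+G)=I-Q_--\eta_-\kappa'\mu_Z=I-\kappa'\eta(z)\mu_Z(\diff z).
\]
Comparing total masses gives $\kappa'q=1-\kappa'\E[\eta(Z)]$, so $\kappa'=\kappa$. This proves \eqref{eq:WH}, and also $P=Q_-$ when $\eta_-=0$. \qed

\subsection{Proof of Lemma \ref{lem:m}}\label{app:m}
On the Borel functions with values in $[\alpha,\beta]$, the map $m\mapsto((\kappa F'_++Pm)\vee\alpha)\wedge\beta$ is a contraction in the supremum norm, with constant $1-\kappa q$. It preserves the closed subset of nondecreasing right-continuous functions. This gives existence, uniqueness, and the stated properties of $m$ and $\varphi$. Clearly $a^*\le b^*$. By Condition \ref{cond},
\[
\varphi(\infty)\ge\kappa F'_+(\infty)+(1-\kappa q)\alpha>\alpha,\qquad\varphi(-\infty)\le\kappa F'_+(-\infty)+(1-\kappa q)\beta<\beta,
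\]
so $a^*<\infty$ and $b^*>-\infty$.

If $a^*=-\infty$, then $m\le\varphi$ everywhere. Letting $x\to-\infty$ gives $F'_+(-\infty)\ge q\,m(-\infty)\ge q\alpha$. If $b^*=\infty$, then $m\ge\varphi$ everywhere, and in the same way $F'_+(\infty)\le q\,m(\infty)\le q\beta$. \qed

\end{document}
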